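\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ci{\perp}
\def\nci{\not\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}

\begin{document}

\title[Graded Graphs]{Graded Graphs: How Many Independence Models Come from DAGs with Deterministic Nodes?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pe\~na showed that every marginal AMP chain graph model can be obtained, by marginalization and conditioning, from a linear Gaussian directed and acyclic graph with deterministic nodes. We determine how far this result can be extended. For generic coefficients, we characterize the independence models that can be so obtained by means of graphs with an integer at each edge end. We prove that their number over $n$ nodes is $2^{\Theta(n^2\log n)}$, whereas marginal AMP chain graphs give $2^{\Theta(n^2)}$ models even after marginalization and conditioning. Hence every family of graphs with finitely many edge types misses almost all of these models, whatever its separation criterion. The matching upper bound comes from showing that $6n(n-1)$ edges always suffice, however many nodes are hidden. If the coefficients may be fine-tuned, then the number of models rises to $2^{\Theta(n^3)}$, even under faithfulness.
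\end{abstract}

\maketitle

\section{Introduction}

A family of independence models is often justified by showing that its members arise from directed and acyclic graphs (DAGs) under marginalization and conditioning. Without deterministic nodes, the models that arise are exactly those of the maximal ancestral graphs \citep{RS}. These exclude some AMP chain graphs (CGs). \citet{Pena14} noticed that the obstacle disappears when the errors of a linear Gaussian system are drawn as nodes, since an error is then determined by observed nodes. In this way he gave a DAG as departure point to every marginal AMP (MAMP) CG. He also modified these graphs to make them closed under marginalization, at the price of keeping one error node for every node marginalized out.

In this paper, we ask which other models have such a departure point, and whether some extension of MAMP CGs can represent them all, as ancestral graphs do in the absence of determinism. We show that no extension with finitely many edge types can. The table below gives the number of models over $n$ nodes. The first row is elementary, the second is our main result, and the third shows the effect of dropping genericity.

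\begin{center}
\begin{tabular}{ll}
\hline
Marginalizing and conditioning in & Number of models\\
\hline
MAMP CGs & $2^{\Theta(n^2)}$\\
linear DAGs with generic coefficients & $2^{\Theta(n^2\log n)}$\\
linear DAGs with any coefficients, under faithfulness & $2^{\Theta(n^3)}$\\
\hline
\end{tabular}
\end{center}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:linear} defines linear DAGs and shows that Pe\~na's separation criterion is complete for generic coefficients. Section \ref{sec:graded} introduces graded graphs, uses them to characterize the models in the second row, and shows that they can be made sparse. Section \ref{sec:count} contains the lower bound constructions and the counts. Section \ref{sec:discussion} compares the results with earlier work. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $V$ is a set of $n$ observed nodes, and we identify a node with the singleton containing it. An independence model over $V$ is a set of statements $X\ci Y|Z$ with $X,Y,Z\subseteq V$ disjoint. If $M$ is a model over the disjoint union $V\cup L\cup S$, then $[M]_L^S$ is the model over $V$ that contains $X\ci Y|Z$ iff $M$ contains $X\ci Y|Z\cup S$. A distribution is faithful to a model if its conditional independencies are exactly the statements in the model.

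A route is a walk in a graph. It may repeat nodes and edges. For each kind of graph below, some occurrences of inner nodes in a route are declared to be triplex. A route is \emph{$Z$-open} if its triplex occurrences are in $Z$ and its other inner occurrences are outside $Z$. In a graph $H$ without deterministic nodes, $X\ci_H Y|Z$ means that no $Z$-open route joins $X$ and $Y$, and $I(H)$ is the set of these separations. Two graphs are Markov equivalent if they have the same separations.

An AMP CG \citep{AMP} is a simple graph with directed and undirected edges and no semidirected cycle. In a route, $B$ is triplex when it occurs as $A\ra B\la C$, $A\ra B-C$ or $A-B\la C$, where possibly $A=C$. This gives the same separations as the usual definition by paths \citep[Lemma 3]{LS}. In particular, it gives d-separation in a DAG. MAMP CGs may also have bidirected edges. We only need that they include AMP CGs, and that each of their models is $[I(H)]_L^\emptyset$ for some AMP CG $H$ \citep[Section 4]{Pena14}. We write $\cM_n$ for the set of models $[I(H)]_L^S$ over $V$ with $H$ a MAMP CG. It contains the models of Pe\~na's error MAMP CGs.

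\section{Linear DAGs}\label{sec:linear}

A \emph{linear DAG} is a DAG $G$ with a real coefficient $\beta_{AB}$ on each edge $A\ra B$. Its roots, i.e.\ its nodes without parents, are independent Gaussian variables with mean zero and positive variances. Every other node satisfies
\[
B=\sum_{A\in pa_G(B)}\beta_{AB}\,A .
\]
Thus, errors are drawn as roots, and a node need not have an error of its own. Every node is a linear form in the roots. The set $D(Z)$ of the nodes determined by $Z$ consists of the nodes in the linear span of $Z$. Following \citet[Section 3.1]{Pena14}, for $X$ and $Y$ outside $D(Z)$ we write $X\ci_G Y|Z$ if no $D(Z)$-open route joins them, and $I(G)$ denotes the set of these separations.

Let the nodes of $G$ be partitioned into $V$, $L$ and $S$. We say that $G$ is a \emph{departure point} of the model $[I(G)]_L^S$ provided that the conditional distribution $p(V|S)$ is regular, i.e.\ no $A\in V$ is in $D((V\setminus A)\cup S)$. The departure point is
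\begin{itemize}
\item \emph{generic} if its coefficients are algebraically independent over $\mathbb{Q}$, and
\item \emph{faithful} if $p(V|S)$ is faithful to $[I(G)]_L^S$ for some root variances.
\end{itemize}
Almost all coefficients are generic. All generic coefficients give the same sets $D(Z)$, so the model then depends on the graph alone. Let $\cG_n$ and $\cF_n$ denote the sets of models over $V$ that have, respectively, a generic and a faithful departure point. There is no bound on the sizes of $L$ and $S$.

\begin{theorem}\label{the:faithful}
Every generic departure point is faithful. Hence $\cG_n\subseteq\cF_n$.
\end{theorem}

Like MAMP CG models, the models in $\cG_n$ are therefore models of regular Gaussian distributions. However, new models appear as soon as a hidden node other than an error is determined.

\begin{example}\label{exa:five}
In the generic linear DAG on the left below, let $V=\{A_1,A_2,A_3,B,C\}$ and $S=\emptyset$. The hidden quantity $W$ is measured with noise by $C$, and it is measured exactly by $B$ up to an offset due to $A_3$.

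\begin{center}
\begin{tikzpicture}[inner sep=1mm]
\node at (-1.3,1.2) (A1) {$A_1$};
\node at (0,1.2) (A2) {$A_2$};
\node at (1.5,1.2) (A3) {$A_3$};
\node at (-1.5,0) (EB) {$\epsilon^B$};
\node at (0,0) (W) {$W$};
\node at (1.5,0) (B) {$B$};
\node at (0,-1.2) (C) {$C$};
\node at (-1.5,-1.2) (EC) {$\epsilon^C$};
\path[->] (A1) edge (W) (A2) edge (W) (EB) edge (W) (W) edge (B)
          (A3) edge (B) (W) edge (C) (EC) edge (C);
\node at (4.3,0.2) (a1) {$A_1$};
\node at (6.3,1.8) (a2) {$A_2$};
\node at (8.3,0.2) (a3) {$A_3$};
\node at (6.3,0.2) (b) {$B$};
\node at (6.3,-1.4) (c) {$C$};
\draw (a1) -- node[pos=.15,above]{\tiny $0$} node[pos=.85,above]{\tiny $1$} (b);
\draw (a2) -- node[pos=.15,right]{\tiny $0$} node[pos=.75,right]{\tiny $1$} (b);
\draw (a3) -- node[pos=.15,above]{\tiny $0$} node[pos=.8,above]{\tiny $2$} (b);
\draw (b) -- node[pos=.2,right]{\tiny $-1$} node[pos=.85,right]{\tiny $1$} (c);
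\end{tikzpicture}
\end{center}

The nodes $A_1$, $A_2$ and $A_3$ are marginally separated from one another, and $C\ci_G A_3|\emptyset$. Moreover, $C\ci_G \{A_1,A_2\}|\{B,A_3\}$ because $B$ and $A_3$ determine $W$. We explain the graph on the right in the next section, where we also show that this model is not in $\cM_5$.
\end{example}

\section{Graded Graphs}\label{sec:graded}

An \emph{end} is a pair $(A,a)$ of a node $A$ and an integer $a$, called its mark. A \emph{graded graph} is a finite set of edges, where an edge is an unordered pair of ends. The two ends may be at the same node, and may even be equal. A route specifies the direction in which each edge is traversed. An inner node that the route enters by the mark $a$ and leaves by the mark $b$ is
\[
\text{triplex iff } a+b>0 .
\]
We call an end a \emph{head} if its mark is positive, and a \emph{tail} otherwise. Two heads always make a triplex node and two tails never do. When a head meets a tail, the sizes of the marks decide.

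An AMP CG is a graded graph: Give the marks $0$ and $0$ to $A-B$, and give $A\ra B$ the mark $-1$ at $A$ and $1$ at $B$.

\subsection{Graded Graphs with a DAG as Departure Point}

An end $x$ is \emph{looped} if the graph contains the edge whose two ends are $x$. A route is \emph{descending} if it traverses every edge from a tail to a head. A graded graph is \emph{generative} if
\begin{itemize}
\item[{\bf G1}.] both ends of every edge with two heads or two tails are looped, and
\item[{\bf G2}.] every closed descending route of positive length uses a looped tail or has a triplex node, where the node at which it closes counts as an inner node.
\end{itemize}

Let $H$ be a graded graph over $V\cup L\cup S$. Define the graded graph $[H]_L^S$ over $V$ as follows. Two ends $x$ and $y$ form an edge iff $H$ has an $S$-open route that starts with $x$, finishes with $y$, and has all its inner nodes in $L\cup S$.

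\begin{lemma}\label{lem:closed}
$I([H]_L^S)=[I(H)]_L^S$. If $H$ is generative, then so is $[H]_L^S$.
\end{lemma}

The next theorem identifies the largest class to which Corollary 2 of \citet{Pena14} extends with generic coefficients.

\begin{theorem}\label{the:char}
A model over $V$ is in $\cG_n$ iff it is $I(H)$ for some generative graded graph $H$ over $V$.
\end{theorem}

The proof reads each observed node $A$ as the last stage of a chain $A^0\ra A^1\ra\cdots\ra A$ that starts at a root. The mark $i>0$ means that something is added at stage $i$, and the mark $-j$ means that the value at stage $j$ is passed on. In Example \ref{exa:five}, the chain of $B$ is $\epsilon^B\ra W\ra B$, which gives the graph on the right.

\begin{corollary}\label{cor:mamp}
Every model in $\cM_n$ is represented by a generative graded graph over $V$ with marks in $\{-1,0,1\}$. Hence $\cM_n\subseteq\cG_n$ and $|\cM_n|=2^{\Theta(n^2)}$.
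\end{corollary}

\begin{example}
The model in Example \ref{exa:five} is not in $\cM_5$. Indeed, take any graded graph that represents it. No two of $A_1,A_2,A_3,C$ are adjacent, because each two can be separated. None of them is marginally separated from $B$, so each has an edge to $B$. Choose one such edge for each, and let $a_1,a_2,a_3,c$ be the marks at $B$. The separations listed above give
\[
a_1+a_2>0,\qquad c+a_1\le0,\qquad c+a_2\le0,\qquad c+a_3>0 .
\]
Then $\max(a_1,a_2)\ge1$, so $c\le-1$ and $a_3\ge2$. Now apply Corollary \ref{cor:mamp}.
\end{example}

\subsection{Sparse Graded Graphs}

The graph given by Theorem \ref{the:char} has no hidden nodes, but its marks and parallel edges may grow in number with $L$ and $S$. The following theorem removes this dependence.

\begin{theorem}\label{the:sparse}
Every graded graph over $n$ nodes is Markov equivalent to a graded graph with at most $6n(n-1)$ edges. Moreover, graded graphs over $V$ represent at most $(4n)^{4n^2}$ models.
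\end{theorem}

\section{The Number of Models}\label{sec:count}

\subsection{Generic Coefficients}\label{sec:generic}

Take disjoint layers $K_1,\ldots,K_\ell$ of $s$ nodes each. Add nodes $P_{\lambda,t}$ for $1\le\lambda\le\ell$ and $1\le t\le q$, which we call probes. Let $\tau$ assign a number $\tau(A,B)\in\{1,\ldots,q\}$ to every pair such that $A$ is in an earlier layer than $B$. The graded graph $H_\tau$ has
\begin{itemize}
\item an edge with ends $(A,-q)$ and $(B,\tau(A,B))$ for each such pair, and
\item an edge with ends $(B,-t)$ and $(P_{\lambda,t},1)$ for all $\lambda$, $t$ and $B\in K_\lambda$.
\end{itemize}
In words, $B$ is accumulated in $q$ stages, $A$ contributes to it at stage $\tau(A,B)$, and $P_{\lambda,t}$ is a noisy summary of the layer $K_\lambda$ at stage $t$. The graph is generative, since every edge has one head and one tail and there is no closed descending route. Although a probe is shared by a whole layer, the separations reveal every single value of $\tau$.

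\begin{lemma}\label{lem:decode}
Let $U=K_1\cup\cdots\cup K_{\lambda-1}$, $A\in U$ and $T\subseteq K_\lambda$. Then
\[
A\ci_{H_\tau}P_{\lambda,t}\,|\,(U\setminus A)\cup T
\quad\text{iff}\quad
T=\{B\in K_\lambda:\tau(A,B)\le t\}.
\]
\end{lemma}

Together with Theorems \ref{the:char} and \ref{the:sparse}, this gives our main result.

\begin{theorem}\label{the:count}
$n^{(1/2-o(1))n^2}\le|\cG_n|\le(4n)^{4n^2}$.
\end{theorem}

Consider now any family of graphs over $V$ in which a graph is specified by choosing one of at most $\kappa$ configurations for each node and for each pair of nodes. Let each graph represent one model, by any rule. The family represents at most $\kappa^{n(n+1)/2}$ models, so we obtain the following.

\begin{corollary}\label{cor:types}
If such a family represents all of $\cG_n$, then $\kappa\ge n^{1-o(1)}$. In particular, a family with a fixed number of edge types represents at most a fraction $n^{-(1/2-o(1))n^2}$ of $\cG_n$, even if it allows loops and parallel edges of different types.
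\end{corollary}

Theorem \ref{the:count} also shows that the number of edges in Theorem \ref{the:sparse} is optimal up to a constant factor. Only the signs of the marks and the order of their absolute values matter. So a graph with at most $m$ edges needs only marks between $-2m$ and $2m$, and such graphs represent $(nm)^{O(m)}$ models.

\subsection{Fine-Tuned Coefficients}\label{sec:tuned}

In $H_\tau$, the sets $T$ that separate $A$ from the probes of a layer are nested. Special coefficients remove this restriction. Let $k=\lfloor n/3\rfloor$ and choose arbitrary sets $N_{ij}\subseteq\{1,\ldots,k\}$ for $1\le i,j\le k$. Consider the linear DAG with roots $A_i$, $\epsilon_m$ and $\eta_j$ and equations
\[
B_m=\epsilon_m+\sum_iA_i,\qquad
W_{jm}=\epsilon_m+\sum_{i:\,m\in N_{ij}}A_i,\qquad
P_j=\eta_j+\sum_m2^mW_{jm},
\]
where all the indices run from $1$ to $k$. The nodes $A_i$, $B_m$ and $P_j$ are observed, and the others are marginalized out. We prove that this is a faithful departure point and that its model determines all the sets $N_{ij}$.

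\begin{theorem}\label{the:tuned}
$2^{\lfloor n/3\rfloor^3}\le|\cF_n|\le2^{O(n^3)}$.
\end{theorem}

The upper bound here is known, and it holds for the models of all regular Gaussian distributions over $V$. \citet[Remark 3.11]{BK} derive it from the bound of \citet{Nelson} on the number of representable matroids. Thus, without genericity, the requirement of a departure point does not even lower the order of the exponent.

\section{Discussion}\label{sec:discussion}

We have characterized and counted the models that deterministic nodes with generic coefficients can explain. MAMP CGs, with all their marginal and conditional models, form a vanishing fraction of them. We have not determined the constant in the exponent of Theorem \ref{the:count}, for which we only have the bounds $1/2$ and $4$. Nor do we claim that the sparse graph in Theorem \ref{the:sparse} is generative. Our upper bounds concern scalar linear Gaussian systems with a regular observed distribution.

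The closest work is that of \citet{Pena14}, from which we take the question and the separation criterion. Theorem \ref{the:char} is the analogue, with determinism, of the characterization of \citet{RS}. Its proof uses their device of replacing edges by hidden and selection nodes, and Lemma \ref{lem:closed} adapts the usual latent projection. Later families of mixed graphs include chain mixed graphs \citep{Sadeghi}, alternative acyclic directed mixed graphs \citep{Pena16}, the graphs with four edge types of \citet{LS}, and the mixed graphs studied by \citet{MS}. Corollary \ref{cor:types} applies to each of them, and it continues to apply after adding any finite number of edge types.

The idea of excluding all families of ordinary graphs by counting appears in \citet{Evans}. He counts marginal models of DAGs as sets of distributions, and their independence models are still represented by ancestral graphs. In our setting, the independence models alone are too many.

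Separation with deterministic nodes goes back to \citet{GVP}; see also \citet{SGS}. \citet{Yang} study identifiability in linear systems with deterministic relations. Generic linear dependence in a DAG is governed by disjoint paths \citep{Mason}, and so is the vanishing of covariance minors \citep{STD}. Theorem \ref{the:faithful} is close in spirit to these two results, and its proof uses the familiar reversal of a system of disjoint paths. Theorem \ref{the:sparse} is reminiscent of vertex cut sparsifiers for $n$ terminals, which have $O(n^3)$ nodes in general \citep{KW} and $O(n^2)$ nodes in DAGs \citep{HLW}. Those results bound the number of nodes, whereas our count requires a quadratic bound on the number of edges.

\section*{Appendix: Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:closed}}]
Write $H'=[H]_L^S$ and let $Z\subseteq V$. Take a $(Z\cup S)$-open route in $H$ between nodes of $V$. Cutting it at its nodes in $V$ gives a $Z$-open route in $H'$. Conversely, expanding the edges of a $Z$-open route in $H'$ gives a $(Z\cup S)$-open route in $H$. This proves the first statement.

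Now let $H$ be generative, and let $\rho$ be a route that defines an edge of $H'$ and starts with the end $x$. Then $x$ is looped in $H'$ in each of the following cases.
\begin{enumerate}
\item Two heads or two tails meet at an inner node of $\rho$, or $\rho$ enters a triplex node by a head. Follow $\rho$ up to that node and retrace it. The node keeps its triplex status.
\item $\rho$ leaves some node, possibly its first, by a looped end. Follow $\rho$ up to that node, take the loop, and retrace $\rho$.
\end{enumerate}
Suppose that the first and last ends of $\rho$ are both heads or both tails. Since $\rho$ passes an even number of ends, two consecutive ones are of the same kind. They meet at a node, or they form an edge and are looped by G1. So (1) or (2) applies both to $\rho$ and to its reverse. This proves G1 for $H'$.

Suppose instead that $x$ is a tail that is not looped in $H'$. Then neither case applies. So $\rho$ is descending, uses no looped tail and has no triplex node. Therefore, a route violating G2 in $H'$ would expand to one violating G2 in $H$.
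\end{proof}

We next give a criterion for separation in a linear DAG $G$ with arbitrary coefficients. Fix a set of nodes $Z$. Suppose that the roots are partitioned into $F$ and $Q$ so that $F\cap Z=\emptyset$ and $F\cup Z$ is a basis of the span of the roots. For a node $U$, let $c_U\in\mathbb{R}^F$ be its coordinates on $F$ in this basis, and let $s(U)\subseteq F$ be the support of $c_U$. Then $U\in D(Z)$ iff $s(U)=\emptyset$. The \emph{blocks} are the classes of the finest partition of $F$ in which each $s(R)$ with $R\in Q$ lies within one class.

\begin{lemma}\label{lem:blocks}
Assume that every non-root $U$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $s(U)$ contains the supports of all the parents of $U$;
\item[(b)] for some $R\in Q$, $s(R)$ contains the supports of $U$ and of all its parents.
\end{itemize}
Then the following are equivalent for distinct $A,B\notin D(Z)$:
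\begin{itemize}
\item[(i)] $A\nci_GB|Z$;
\item[(ii)] some block meets both $s(A)$ and $s(B)$;
\item[(iii)] $\operatorname{cov}(A,B|Z)\ne0$ for almost all root variances.
\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). If $U'\ra U$ and neither node is in $D(Z)$, then every block that meets $s(U')$ meets $s(U)$. This is clear under (a), and under (b) both supports are nonempty subsets of one block. If $U\in D(Z)$ has a parent outside $D(Z)$, then (a) fails, so the supports of all its parents lie in one block.

Take a $D(Z)$-open route between $A$ and $B$ and delete its triplex occurrences. Each remaining piece lies outside $D(Z)$, and it consists of two directed paths, possibly of length zero, out of a common node. By the first observation, some block meets the supports of both extremes of the piece. By the second, consecutive pieces give the same block.

(ii)$\Rightarrow$(iii). Let $\Omega$ be the diagonal matrix of the variances $\omega_f$, $f\in F$, and let $t_R$ be the inverse variance of $R\in Q$. Writing the density of the roots in the basis $F\cup Z$ shows that $F$ given $Z$ has precision matrix $\Omega^{-1}+M$, where $M=\sum_{R\in Q}t_Rc_Rc_R^T$. Hence the conditional covariance is a rational function with the expansion
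\[
\operatorname{cov}(A,B|Z)=\sum_{k\ge0}(-1)^kc_A^T\,\Omega(M\Omega)^kc_B .
\]
Its nonzero terms correspond to the sequences $f_0,R_1,f_1,\ldots,R_k,f_k$ with $f_0\in s(A)$, $f_k\in s(B)$ and $f_{i-1},f_i\in s(R_i)$. Such a sequence contributes a nonzero multiple of $\omega_{f_0}t_{R_1}\omega_{f_1}\cdots t_{R_k}\omega_{f_k}$. By (ii), a sequence exists. In a shortest one, the position of each element is its distance from $s(A)$ in the bipartite graph that joins each $R$ to $s(R)$. So no other sequence has the same monomial, and the rational function is not zero.

(iii)$\Rightarrow$(i). The distribution is Markovian with respect to d-separation in $G$, and conditioning on $Z$ is the same as conditioning on $D(Z)$.
\end{proof}

A \emph{chain system} for a set of nodes $O$ of $G$ consists of disjoint directed paths $A^0\ra\cdots\ra A^{k_A}=A$, one for each $A\in O$, whose first nodes are exactly the roots of $G$. A \emph{link} is a directed path of positive length between two chain nodes that has no chain edge and no inner node on a chain. The graded graph of the chain system has node set $O$. It has an edge with ends $(A,-j)$ and $(B,i)$ for each link from $A^j$ to $B^i$. Here $i\ge1$, since $B^0$ is a root.

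\begin{lemma}\label{lem:chains}
Let $G$ have generic coefficients and a chain system for $O$ with graded graph $H$. Then $O$ is linearly independent and $H$ is generative. Moreover, for $Z\subseteq O$ and distinct $A,B\in O\setminus Z$, statements (i) and (iii) of Lemma \ref{lem:blocks} are both equivalent to $A\nci_HB|Z$.
\end{lemma}

\begin{proof}
Every edge of $H$ has one head and one tail, so G1 holds. A closed descending route without triplex nodes would give a directed cycle in $G$, so G2 holds.

Fix $Z\subseteq O$. Let $Q=\{C^0:C\in Z\}$ and $F=\{C^0:C\in O\setminus Z\}$. For every $C\in Z$ and $i\ge1$, solve the equation of $C^i$ for $C^{i-1}$. Keep the other equations. Now every node outside $F\cup Z$ is the left-hand side of exactly one equation. Let $G_Z$ be the directed graph, possibly cyclic, with an arc to each left-hand side from each node on its right-hand side. Let $\Gamma$ be the matrix of the new coefficients. These are as many as the old ones and generate the same field, so they are algebraically independent. The determinant of $I-\Gamma$ is a polynomial in them with constant term $1$, so it is not zero. Thus $F\cup Z$ spans all the nodes, and it is a basis because it has as many elements as there are roots. Taking $Z=O$ shows that $O$ is linearly independent.

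The formal expansion $(I-\Gamma)^{-1}=\sum_k\Gamma^k$ has no cancellation. Hence $f\in s(U)$ iff $G_Z$ has a directed path from $f$ to $U$. A non-root outside the chains of $Z$ keeps its incoming arcs, so it satisfies (a). If $C\in Z$ and $i\ge1$, then $C^i$ and all its parents have directed paths to $C^0$ in $G_Z$, so $C^i$ satisfies (b). Therefore, Lemma \ref{lem:blocks} applies. It remains to show that (ii) is equivalent to $A\nci_HB|Z$.

A directed walk in $G_Z$ between chain nodes consists of links and of steps along chains. If $C\notin Z$, a link into $C^i$ arrives at $C^i$, and the walk can continue along the chain to any $C^j$ with $j\ge i$. If $C\in Z$, the link arrives at $C^{i-1}$ instead, and the walk can continue to any $C^j$ with $j<i$. So a link into $C^i$ can be followed by a link out of $C^j$ exactly when the conditions $i-j>0$ and $C\in Z$ both hold or both fail. For $C\notin Z$, write $C\leadsto E$ if $H$ has a $Z$-open descending route from $C$ to $E$, possibly of length zero. We have shown that $C\leadsto E$ is equivalent to $C^0\in s(E)$ when $E\notin Z$, and to $C^0\in s(E^0)$ when $E\in Z$.

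Thus (ii) says that there are $C_0,\ldots,C_k\notin Z$ and $E_1,\ldots,E_k\in Z$ with
\[
C_0\leadsto A,\qquad C_{i-1}\leadsto E_i\ \text{ and }\ C_i\leadsto E_i\quad(1\le i\le k),\qquad C_k\leadsto B .
\]
These routes join into a $Z$-open route between $A$ and $B$, because tails meet at the junctions $C_i$ and heads meet at the junctions $E_i$. Conversely, cutting a $Z$-open route wherever two tails or two heads meet gives routes of this form.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:faithful}}]
Let $G$ be a generic departure point. Choose a basis $S'\subseteq S$ of the span of $S$. Conditioning on $S'$ instead of $S$ changes neither the separations nor the independencies. By regularity, $V\cup S'$ is linearly independent. If a set of nodes meets every directed path from the roots to $V\cup S'$, then it spans $V\cup S'$ by repeated substitution, so it has at least $|V\cup S'|$ elements. By Menger's theorem, there are disjoint directed paths from roots to all the nodes in $V\cup S'$. Add each unused root as a path of length zero, and let $L'$ be the set of these roots. This is a chain system for $V\cup S'\cup L'$.

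Apply Lemma \ref{lem:chains} to the finitely many conditioning sets $Z\cup S'$ with $Z\subseteq V$. For almost all root variances, separation and independence agree for all pairs of nodes in $V$. They then agree for sets, since both hold for two sets iff they hold for all pairs of their elements.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:char}}]
Given a generic departure point, let $H$ be the graded graph of the chain system in the previous proof. By Lemmas \ref{lem:chains} and \ref{lem:closed}, the graph $[H]_{L'}^{S'}$ is generative and represents $[I(G)]_L^S$.

Conversely, let $H$ be generative. Build $H^+$ by making the following replacements, with a new node $U$ each time.
\begin{enumerate}
\item Replace an edge with heads $x$ and $y$ by edges joining $(U,0)$ to $x$ and to $y$. Put $U$ in $L$.
\item Replace an edge with tails $x$ and $y$ by edges joining $(U,1)$ to $x$ and to $y$. Put $U$ in $S$.
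\item Replace an edge with a head $y$ and a tail $x$ that is looped in $H$ by edges joining $x$ to $(U,1)$ and $(U,0)$ to $y$. Put $U$ in $S$.
\end{enumerate}
In (1) and (2), the $S$-open routes through $U$ give back the edge and the loops at $x$ and $y$, which are in $H$ by G1. In (3), they give back the edge and the loop at $x$. So $[H^+]_L^S=H$. Every edge of $H^+$ has one head and one tail. A closed descending route without triplex nodes cannot pass through a new node. So it would use only edges of $H$ with unlooped tails, which G2 forbids.

Let $k$ bound the absolute values of the marks in $H^+$. Create a chain $A^0\ra\cdots\ra A^k=A$ for each node of $H^+$. For each edge with tail $(A,-j)$ and head $(B,i)$, add $A^j\ra W\ra B^i$ with a new node $W$. The resulting graph is acyclic by the previous paragraph, and its chains form a chain system with graded graph $H^+$. Give it generic coefficients, condition on $S$, and marginalize out the other nodes not in $V$. By Lemmas \ref{lem:chains} and \ref{lem:closed}, this is a departure point of $I(H)$.
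\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:mamp}}]
View an AMP CG as a graded graph, and add a loop at every end with mark $0$. The result is generative. Suppose that a $Z$-open route takes such a loop at $B$, between ends with marks $a$ and $b$. If $B\notin Z$ then $a,b\le0$, and if $B\in Z$ then $a,b>0$. So the loop can be skipped, as can a loop at either extreme of the route. Hence the model is unchanged. Lemma \ref{lem:closed} creates no new marks, which proves the first statement. The inclusion follows from Theorem \ref{the:char}. Finally, there are $2^{3n(3n+1)/2}$ graded graphs with three marks, and undirected graphs already give $2^{n(n-1)/2}$ models.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:sparse}}]
Let $H$ be a graded graph over $V$. We first restate separation as reachability, then bound the connections between different nodes, and finally deduce the two statements.

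\medskip\noindent{\bf Part 1.}
Give each node $C$ its own \emph{track}, which is a finite set of points ordered as numbers. For every mark $a$ at $C$, the track has the \emph{entry} $a$ and the \emph{exit} $\frac12-a$. No entry is an exit. Each edge gives two \emph{jumps}, from the exit of either end to the entry of the other. A \emph{$Z$-walk} is a sequence of jumps and \emph{moves}. A move stays on a track $C$, and it goes upward if $C\notin Z$ and downward if $C\in Z$. Note that $a<\frac12-b$ iff $a+b\le0$. Hence, for distinct $A,B\notin Z$, we have $A\nci_HB|Z$ iff there is a $Z$-walk from track $A$ to track $B$.

Call a pair $(y,v)$ of an exit and an entry \emph{safe} if there is a $Z$-walk from $y$ to $v$ for every $Z\subseteq V$. Using safe pairs as additional jumps does not change reachability. Call a set $J$ of safe pairs \emph{sufficient} if, whenever $A\nci_HB|Z$, some $Z$-walk from track $A$ to track $B$ has all its jumps in $J$. The original jumps form a sufficient set.

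Reflecting the points by $p\mapsto\frac12-p$ and reversing the direction maps $Z$-walks of $H$ to $Z$-walks of $H$. So, for a safe pair $(y,v)$, the edge with mark $\frac12-y$ at the node of $y$ and mark $v$ at the node of $v$ gives two safe jumps, one of which is $(y,v)$. Therefore, every sufficient set $J$ yields a graded graph with at most $|J|$ edges that is Markov equivalent to $H$.

\medskip\noindent{\bf Part 2.}
Call a jump \emph{internal} if it stays on one track, and \emph{external} otherwise. Choose a sufficient set $J$ that contains all the internal safe pairs and has as few external jumps as possible. From now on, all jumps are taken from $J$. We claim that at most $2(n-1)$ external jumps arrive at any track $C$.

By minimality, each external jump has a witness $(A,B,Z)$ such that $A\nci_HB|Z$ and every $Z$-walk from track $A$ to track $B$ uses that jump. Fix one witness for each. Let
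\[
(u_1,v_1),\ldots,(u_m,v_m),\qquad v_1\le\cdots\le v_m,
\]
be the external jumps into track $C$ whose witnesses have $C\notin Z$. We prove that $m\le n-1$. The same argument with the order on track $C$ reversed handles those with $C\in Z$.

Call a set $Y$ of points off track $C$ \emph{closed} if
\begin{itemize}
\item it contains every point that lies between two of its points on a track, and
\item it contains $y$ whenever $(y,w)\in J$, $w\in Y$ and $y$ is off track $C$.
\end{itemize}
Let $Y_r$ be the smallest closed set containing $u_1,\ldots,u_r$, so that $\emptyset=Y_0\subseteq Y_1\subseteq\cdots\subseteq Y_m$. It suffices to show that $Y_r$ meets more tracks than $Y_{r-1}$.

Let $(A,B,Z)$ be the witness of $(u_r,v_r)$. Let $X$ be the set of points reachable from track $A$ by $Z$-walks that avoid this jump. It includes all of track $A$. By the choice of the witness, $u_r\in X$ and $v_r\notin X$. Since $C\notin Z$, the points of $X$ on track $C$ are above $v_r$. So $v_i\notin X$, and thus $u_i\notin X$, for all $i<r$. The points that are neither in $X$ nor on track $C$ form a closed set. Consequently,
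\[
Y_{r-1}\cap X=\emptyset .
\]

Assume for a contradiction that $Y_r$ meets only tracks that $Y_{r-1}$ meets. Take a $Z$-walk within $X$ from track $A$ to $u_r$. We show, working backward from $u_r$, that all its points are in $Y_r$. Consider a step from $y$ to $w$, with $w\in Y_r$.

\begin{description}
\item[Case 1] The step is a move. By assumption, $Y_{r-1}$ has a point $h$ on the same track. Since $y\in X$ and $h\notin X$, one cannot move from $y$ to $h$. So $y$ lies between $h$ and $w$, and $y\in Y_r$.

\item[Case 2] The step is a jump and $y$ is off track $C$. Then $y\in Y_r$ because $Y_r$ is closed.

\item[Case 3] The step is a jump and $y$ is on track $C$. Then $y>v_r$. We show that $(y,v_r)$ is safe. Let $Z'\subseteq V$. If $C\in Z'$, one can move from $y$ down to $v_r$. If $C\notin Z'$, consider the points off track $C$ that have a $Z'$-walk to $v_r$. They form a closed set, which contains $u_1,\ldots,u_r$ because $v_i\le v_r$ for $i\le r$. So it contains $Y_r$ and hence $w$, which gives a $Z'$-walk from $y$ to $v_r$. Thus $(y,v_r)$ is an internal safe pair and belongs to $J$. This implies $v_r\in X$, so this case cannot occur.
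\end{description}

Therefore, $Y_r$ meets track $A$. But $Y_{r-1}$ does not, because it is disjoint from $X$. This contradiction proves the claim.

\medskip\noindent{\bf Part 3.}
We now discard most internal jumps. They are only needed between two consecutive external jumps of a walk. Let $v$ be the entry of an external jump, on track $C$. Let $v'$ be the lowest point reachable from $v$ by upward moves and internal jumps. If $v'<v$, then $v'$ is an entry. In that case, let $y$ be the lowest exit above $v$. The pair $(y,v')$ is safe: If $C\in Z$ one can move down from $y$ to $v'$, and otherwise one can move from $y$ to the first jump of the walk from $v$ to $v'$. When $C\notin Z$, this single internal jump lets us reach from $v$ every point at or above $v'$. Symmetrically, one internal jump suffices when $C\in Z$. Keeping at most two internal jumps for each external jump leaves a sufficient set of size at most $6n(n-1)$. By Part 1, this proves the first statement.

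For the second, note that $I(H)$ is determined by the tracks that each external jump connects, together with the following data for each track $C$: which outgoing external jumps can follow which incoming ones when $C\notin Z$, and when $C\in Z$. Number the incoming jumps by increasing entry. Those from which an exit $y$ can be reached within the track form an initial segment when $C\notin Z$, and a final segment when $C\in Z$. Let $a(y)$ and $b(y)$ be the lengths of these segments. As $y$ grows, $a(y)$ does not decrease and $b(y)$ does not increase. So the pairs $(a(y),b(y))$ lie on a monotone lattice path across $\{0,\ldots,2n-2\}^2$. There are at most $2^{4n}$ such paths, each with fewer than $4n$ points.

Choose a path for each track. Each track has $2(n-1)$ numbered places for incoming jumps. Each place is either empty or described by the track of departure and a point on the path of that track. This gives at most $4n^2$ options per place. Hence the number of models is at most $2^{4n^2}(4n^2)^{2n^2}=(4n)^{4n^2}$.
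\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:decode}}]
Let $Z=(U\setminus A)\cup T$ and $P=P_{\lambda,t}$. Let $W$ consist of all the probes and all the layers after $K_\lambda$. Then $W\cap Z=\emptyset$, and every edge with its tail in $W$ has its head in $W$. A $Z$-open route that enters a node of $W$ by a head can only leave it by a tail. So it stays in $W$ from then on.

Consider a $Z$-open route from $P$ to $A$. Its second node is some $B\in K_\lambda$. By the previous paragraph, its third node is in $U$, and so it is entered by the mark $-q$. No mark exceeds $q$, so this node is not triplex. Hence it is not in $Z$, which means that it is $A$. Therefore, $A$ and $P$ are separated iff none of the routes $P,B,A$ with $B\in K_\lambda$ is $Z$-open. In such a route, $B$ is triplex iff $\tau(A,B)>t$. So the route fails to be $Z$-open exactly when the conditions $B\in T$ and $\tau(A,B)\le t$ both hold or both fail.
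\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:count}}]
The upper bound follows from Theorems \ref{the:char} and \ref{the:sparse}. For the lower bound, take
\[
\ell=\lfloor\log n\rfloor,\qquad q=\lfloor n/\ell^2\rfloor,\qquad s=\lfloor n/\ell\rfloor-q .
\]
Then $H_\tau$ has $\ell(s+q)\le n$ nodes, and we add isolated nodes to reach $n$. Each $I(H_\tau)$ is in $\cG_n$ by Theorem \ref{the:char}, and it determines $\tau$ by Lemma \ref{lem:decode}. This gives $q^{s^2\ell(\ell-1)/2}$ models. Finally, $q=n^{1-o(1)}$ and $s^2\ell(\ell-1)=(1-o(1))n^2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:tuned}}]
The upper bound is the result of \citet{BK} quoted in Section \ref{sec:tuned}. For the lower bound, let $G$ be the linear DAG constructed there. We ignore the at most two isolated roots needed to reach $n$ observed nodes.

Let $Z\subseteq V$ and $T=\{m:B_m\in Z\}$, and let $U$ be the set of the nodes $A_i\notin Z$. Let $Q$ consist of the roots $A_i\in Z$, the roots $\epsilon_m$ with $m\in T$, and the roots $\eta_j$ with $P_j\in Z$. Let $F$ contain the other roots. The equations are triangular, so $F\cup Z$ is a basis. In particular, $V$ is linearly independent. We verify the assumption of Lemma \ref{lem:blocks}.

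If $m\notin T$, then
\[
s(B_m)=\epsilon_m\cup U,\qquad s(W_{jm})=\epsilon_m\cup\{A_i\in U:m\in N_{ij}\},
\]
and both nodes satisfy (a). If $m\in T$, then substituting $\epsilon_m=B_m-\sum_iA_i$ gives
\[
s(\epsilon_m)=U,\qquad s(B_m)=\emptyset,\qquad s(W_{jm})=\{A_i\in U:m\notin N_{ij}\},
\]
so $B_m$ and $W_{jm}$ satisfy (b) with $R=\epsilon_m$. All the coordinates of $W_{jm}$ on $F$ are $0$ or $\pm1$, and a nonempty signed sum of distinct powers of two is not zero. Hence $\sum_m2^mW_{jm}$ has support $\bigcup_ms(W_{jm})$. So $P_j$ satisfies (a) if $P_j\notin Z$, and it satisfies (b) with $R=\eta_j$ otherwise. As in the proof of Theorem \ref{the:faithful}, Lemma \ref{lem:blocks} now shows that $G$ is a faithful departure point.

Finally, let $Z=\{A_h:h\ne i\}\cup\{B_m:m\in T\}$. Then $U=\{A_i\}$, and all the blocks are singletons. So $A_i\ci_GP_j|Z$ iff $A_i\notin s(P_j)$, which by the supports above holds iff $T=N_{ij}$. Thus the $2^{k^3}$ choices of the sets $N_{ij}$ give distinct models.
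\end{proof}

\end{document}
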